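\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem*{theorem*}{Main Theorem}
\newtheorem*{lemma*}{Blow-up Lemma}
\newtheorem*{claim*}{Claim}
\newtheorem*{q*}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\sph}{\mathbf{S}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}

\title[Isometric circles in closed $3$-manifolds]{Every normally generating link in a closed $3$-manifold is the set of isometric circles of some Riemannian metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
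\keywords{Isometric embedding; half-geodesic; $3$-manifold; link; weight of a group; Gaussian kernel.}

\begin{document}

\begin{abstract}
We show that a link in a closed $3$-manifold $\M$ is the set of all isometrically embedded circles, in the metric space sense, of some smooth Riemannian metric if and only if it normally generates $\pi_1(\M)$. Hence the least possible number of such circles is the weight of $\pi_1(\M)$.
\end{abstract}
\maketitle

\section{Main Result}\label{sec: main}

A closed curve is an \emph{isometric circle} if the distance between any two of its points is the length of the shorter arc joining them. Li~\cite{li} proved that the Gaussian kernel on a non-simply-connected closed manifold is never positive definite by testing it, in effect, on one such curve: a shortest non-contractible loop. We ask what the collection of \emph{all} these test curves can look like in dimension three, where they may be knotted and linked. The only constraint on a link turns out to come from the fundamental group.

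\begin{theorem*}
Let $\M$ be a closed connected $\CC^\infty$-manifold of dimension three, orientable or not, and let $K\subset\M$ be a smooth link, possibly empty. There is a $\CC^\infty$ Riemannian metric on $\M$ whose isometric circles are precisely the components of $K$ if and only if these components normally generate $\pi_1(\M)$.
\end{theorem*}

Necessity is known; our contribution is the construction. Its main step destroys an unwanted isometric circle using only a homotopy of it, which is allowed to cross itself and everything else.

\section{Background and preliminaries}

\subsection{Gaussian kernels and isometric circles}
Da Costa--Mostajeran--Ortega~\cite{cmo} showed that the kernel $e^{-\lambda d^2}$ on a round circle is not positive definite for any $\lambda>0$. The same then holds on every space containing an isometric circle.

\begin{definition}
An isometric circle in a length space $X$ is the image of a distance-preserving map $c:\R/L\Z\to X$, for some $L>0$. If there is none, $X$ is \emph{circle-free}.
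\end{definition}

Whether every closed Riemannian manifold contains an isometric circle is asked in \cite{cmo} and left undecided in \cite{li}. Geometers know these curves as \emph{half-geodesics}, following Sormani~\cite{so}, and part (2) below answers the question negatively.

\begin{theorem}\label{thm: known}
\begin{enumerate}
\item (See \cite[Lemma~4.2]{so}.) The isometric circles of a closed connected Riemannian manifold normally generate its fundamental group.
\item $\sph^2$ has a circle-free metric (Ho~\cite{ho}) and, for each $n\geq0$, a metric with exactly $n$ isometric circles (Adelstein~\cite{ad}).
\end{enumerate}
\end{theorem}

Part (1) follows from the short-cut argument which also appears in \cite{li}. Given a proper normal subgroup, take a shortest closed curve whose class lies outside it. A short-cut would split this curve into two shorter ones, both in the subgroup, which is impossible. So the curve is an isometric circle.

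The \emph{weight} of a group is the least number of elements which normally generate it. The Main Theorem at once gives

\begin{corollary}\label{cor}
\begin{itemize}
\item A closed connected $3$-manifold has a metric with exactly $n$ isometric circles if and only if $n$ is at least the weight of its fundamental group.
\item Every link in $\sph^3$ is the set of isometric circles of some metric. In particular, any knot can be the only one.
\end{itemize}
\end{corollary}

Thus the count does not detect finer three-dimensional topology. For instance, Hom--Karakurt--Lidman~\cite{hkl} found Seifert homology spheres whose groups have weight one but which are not surgeries on any knot in $\sph^3$. Each of them has a metric with a single isometric circle.

\subsection{Circle-free polyhedra}\label{sec: tools}
The construction passes through singular spaces. Throughout, geodesics are locally minimising and have unit speed.

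A \emph{tube} of radius $\rho$ is the set $\{(\xi,z)\in[0,1]\times\mathbb{C}:|z|\leq\rho\}$, with $(1,z)$ glued to $(0,z)$ or to $(0,\bar z)$, equipped with the tensor
\[
|\dd z|^2+f(r)^2\,\dd\xi^2,\qquad r=|z|.
\]
Its \emph{core} is $\{r=0\}$. The tube is \emph{pinched} if $f(r)=r$. The core then has length zero and counts as one point, and the tube is a truncated Euclidean cone over a flat torus or Klein bottle. To \emph{open} it is to replace $f$ by a smooth even function $f_\e>0$ with $f_\e''(0)>0$, with $f_\e'>0$ for $r>0$, and with $f_\e(r)=r$ for $r\geq\e$. In an opened tube $r$ is convex along geodesics, since ${\rm Hess}\,r=r(\dd\arg z)^2+ff'\dd\xi^2$.

A \emph{polyhedron} will mean a finite connected simplicial complex with a smooth Riemannian metric on each closed simplex, these metrics agreeing on common faces. It carries the resulting length metric, and we subdivide freely. We also allow disjoint pinched tubes as subcomplexes, provided that their interiors $\{r<\rho\}$ are open in the polyhedron.

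The first tool is a consequence of the Arzel\`a--Ascoli theorem; \emph{cf.} \cite[Theorem~7.1]{so}.

\begin{lemma}\label{lem: limit}
Let proper length spaces $X_i$ converge to $X$ in the pointed Gromov--Hausdorff sense. Isometric circles through the base points, with lengths tending to some $L\in\,]0,\infty[$, subconverge to an isometric circle of $X$. In particular, if compact $X_i$ converge to a compact circle-free space, the lengths of their isometric circles tend to zero.
\end{lemma}

Short circles can be examined locally, because whether a curve of length $L$ is an isometric circle depends only on its $L$-neighbourhood. The next four lemmas are proved in the Appendix.

\begin{lemma}\label{lem: flow}
Let $c$ be a closed geodesic of a piecewise smooth metric $g$. Let $V$ be a vector field near $c$, smooth on each piece, whose forward flow maps each piece into itself. Then $\int(\mathcal{L}_Vg)(c',c')\geq0$. Consequently:
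\begin{enumerate}
\item the only closed geodesics in an opened tube are the core and its iterates;
\item there is no closed geodesic in a \emph{cone-like} set, meaning a cone $\Lambda\times[0,\tau_0]/\Lambda\times\{0\}$ with a metric $\dd\tau^2+h_\tau$ such that $0<\tau\partial_\tau h_\tau\leq Ch_\tau$ for $\tau>0$.
\end{enumerate}
\end{lemma}

Balls about the vertex of a Euclidean cone are cone-like. So is an opened tube whose core has been collapsed to a point.

\begin{lemma}\label{lem: cone}
Let $P$ be a circle-free polyhedron, and let $\Lambda\subset P$ be a non-empty connected subcomplex missing the interiors of the pinched tubes. Then the metric extends to a circle-free polyhedral metric on $P\cup_\Lambda{\rm Cone}(\Lambda)$.
\end{lemma}

An elementary expansion is a coning of this kind, and so is the addition of a cell of dimension $\geq2$ along its boundary sphere. Hence Lemma~\ref{lem: cone} allows us to pass to regular neighbourhoods and to add handles of index $\geq2$. See \cite{rs} for the piecewise linear (PL) topology.

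\begin{lemma}\label{lem: smooth}
Let $W$ be a smoothly triangulated compact $3$-manifold, possibly with boundary, with a circle-free polyhedral metric $g$. Suppose that $g$ is a smooth tensor near a closed set $E$ containing the pinched cores. Then $W$ has a circle-free metric which equals $g$ near $E$, is smooth everywhere, and is positive definite off those cores.
\end{lemma}

\begin{lemma}\label{lem: open}
Open some of the pinched tubes of a circle-free polyhedron. If $\e$ is small, the isometric circles of the new space are exactly the opened cores. Moreover, collapsing each opened core to a point gives a circle-free space.
\end{lemma}

\subsection{Further comments}
Ho's sphere is a long thin cone closed by a flat disc, and Lemma~\ref{lem: cone} extends his idea to arbitrary bases. Further examples on spheres are collected in \cite{as}. We know of no earlier determination of the least number of isometric circles on a general $3$-manifold.

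The difficulty is the following. To destroy a circle one would like to span it by a long thin cone, but a null-homotopic knot in a $3$-manifold need not bound an embedded disc. We therefore attach a disc along a \emph{tree}, which can always be embedded, and use the homotopy only to keep neighbouring edges of the tree close together. The principle that embedded graphs can impose metric identifications without changing the topology, in dimensions $\geq3$, is familiar from Ferry--Okun~\cite{fo}. Their results concern Gromov--Hausdorff approximation, which gives no control of short circles; here circles have to be excluded at every scale.

\section{Realisation of $K$ when $\langle\!\langle K\rangle\!\rangle=\pi_1(\M)$}

By Theorem~\ref{thm: known}(1), what remains of the theorem in \S\ref{sec: main} is

\begin{theorem}\label{thm: main}
Let $K$ be a smooth link normally generating the fundamental group of a closed connected $3$-manifold $\M$. Then the components of $K$ are exactly the isometric circles of some smooth metric on $\M$.
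\end{theorem}

\begin{proof}
By Lemma~\ref{lem: open}, it suffices to find a smooth circle-free metric on $\M$ which is pinched along $K$ and nowhere else.

\medskip\noindent
{\bf Step 1: an auxiliary link.}
Triangulate $\M$ with $K$ in the $1$-skeleton. The exterior of this graph is a handlebody. Edge slides fixing $K$ preserve this property, and they turn the graph into the union of $K$, further disjoint circles $J_1,\dots,J_m$, and one arc from a common point to each circle. Put $J=\bigcup_jJ_j$, and let $W$ be $\M$ with a small open ball about the common point removed.

Let $P_0\subset W$ consist of pinched tubes around the components of $K\cup J$, a Euclidean half-ball with its flat face in $\partial W$, and the arcs, rerouted near $\partial W$ to join the half-ball to the tubes. An embedded circle in $P_0$ lies in the half-ball or in one tube, so $P_0$ is circle-free by Lemma~\ref{lem: flow}. We recover $W$ from $P_0$ by adding the disc $\partial W\setminus P_0$, passing to a regular neighbourhood, and adding $2$- and $3$-handles. By Lemmas~\ref{lem: cone} and \ref{lem: smooth}, $W$ has a smooth circle-free metric, with pinched tubes of some radius $\rho$ around $K\cup J$, in which some boundary point has a Euclidean half-ball as a neighbourhood.

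Open the tubes around $J$, and call the resulting space $(X,d)$. Write $X/J$ for $X$ with each $J_j$ collapsed to its own point. By Lemma~\ref{lem: open},
\begin{equation}\label{eq: X}
\text{the isometric circles of $X$ are $J_1,\dots,J_m$, and $X/J$ is circle-free.}
\end{equation}
It remains to destroy the $J_j$.

\medskip\noindent
{\bf Step 2: a loop of paths.}
Fix a small $a\in\,]0,\rho/4[$ and points $o_1,\dots,o_m\in\partial W$ such that the balls $B(o_j,4a)$ are disjoint Euclidean half-balls away from the tubes. Every path $\sigma:[0,H]\to X$ below is extended to $[0,2H]$ by $\sigma(2H-t)=\sigma(t)$.

\begin{claim*}[$\clubsuit$]
There are $H>3a$, $\ell_0>0$ and, for each $j$, a continuous family of unit-speed paths $\sigma_\theta:[0,H]\to X$, $\theta\in\R/\Z$, with the following properties.
\begin{enumerate}
\item[(a)] All $\sigma_\theta$ start at $o_j$ with the same two segments of length $a$, the first in $\partial W$ and the second perpendicular to it. Afterwards they avoid $\partial W$ and all the closed balls $\overline B(o_k,a)$.
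\item[(b)] Each $\sigma_\theta$ ends with a radial segment of length $a$ reaching $J_j$. The endpoint travels once around $J_j$, monotonically but possibly with pauses.
\item[(c)] If $0\leq s<t\leq2H$ and $t-s\leq\ell_0$, then
\begin{align}
d\big(\sigma_\theta(s+u),\sigma_\theta(t-u)\big)&\leq d\big(\sigma_\theta(s),\sigma_\theta(t)\big)+o(u)\qquad\text{as }u\searrow0,\label{eq: V}\\
t-s&\leq d\big(\sigma_\theta(s),J\big)+d\big(\sigma_\theta(t),J\big).\label{eq: radial}
\end{align}
\end{enumerate}
\end{claim*}

\begin{proof}[Proof of Claim $(\clubsuit)$]
Let $U$ be the interior of $W$ with all the tubes $\{r\leq a/2\}$ and all the balls $\overline B(o_k,a)$ removed. Let $o'\in U$ be the end of the two initial segments, let $J'=\{z=a\}$ be a parallel of $J_j$, and let $\beta$ be a path in $U$ from $o'$ to $J'$.

The map $\pi_1(U)\to\pi_1(\M)$ is onto, and meridians normally generate its kernel. By the hypothesis on $K$, we can therefore write
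\begin{equation}\label{eq: word}
\beta\cdot(J')^{-1}\simeq\Big(\prod_k\omega_k\lambda_k\omega_k^{-1}\Big)\cdot\beta\qquad\text{in }U.
\end{equation}
Here $\omega_k$ is a path from $o'$ to the base point of a loop $\lambda_k\subset\{r=2a\}$, and $\lambda_k$ either lies in a tube around $K$ or is a meridian $\{\xi={\rm const}\}$ of $J$.

Let $\zeta_k$ be the ``spike'' running radially from the base point of $\lambda_k$ to the core and back. Deform the path $\big(\prod_k\omega_k\zeta_k\omega_k^{-1}\big)\cdot\beta$ in four stages.
\begin{enumerate}
\item Move the outgoing ray of each spike backwards once around $\lambda_k$, dragging the subsequent part of the path. This inserts $\lambda_k$ after $\zeta_k$. The two rays continue to meet in $X$, because $K$ is pinched and $\xi$ is constant on meridians.
\item Shorten the spikes until they turn back at $r=a$. The path now lies in $U$ and represents the class \eqref{eq: word}.
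\item Deform it within $U$, with its endpoint going once around $J'$, to the original path with shortened spikes.
\item Lengthen the spikes again.
\end{enumerate}
This is a closed family of paths.

The portions outside the spikes, and the whole path in stage (3), move in a compact subset of $U$. We may take them to be geodesic polygons with a fixed number of edges during each stage, all of positive length. To see this, choose polygons at the ends of the stages, inscribe fine polygons in between, and perturb the interior vertices: in a generic one-parameter family, consecutive vertices never coincide.

Now add the two initial segments and the final radial one. At $o'$, insert a large fixed number of return trips down the perpendicular segment, of a depth in $[a/4,a/2]$ chosen so that all paths, for all $j$, have the same length $H$. This gives (a) and (b).

By compactness, if $\ell_0<a/4$ is small, every subarc of length $\leq\ell_0$ is either minimising or consists of two minimising segments with a common vertex $w$. In the first case \eqref{eq: V} is clear. In the second, both points move towards $w$ at unit speed, and there are three possibilities.
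\begin{itemize}
\item The segments retrace one another. Then the distance is constant.
\item $w$ is a pinched core or the corner on $\partial W$. Then the squared distance is $r_1^2+r_2^2-2r_1r_2\cos\vartheta$, where $r_1,r_2$ are the distances to $w$ and $\vartheta$ is fixed. It does not increase.
\item $w$ lies in a fixed compact subset of the smooth interior of $X$. For small $\ell_0$, the function $d(w,\cdot)$ is convex along the minimising geodesic between the two points. The first variation formula gives \eqref{eq: V}.
\end{itemize}
Finally, a subarc of length $\leq\ell_0$ which comes within $a/4$ of $J$ is radial. Along it $r$ has slopes $\pm1$ and no interior local maximum, which gives \eqref{eq: radial}. For the other subarcs \eqref{eq: radial} is trivial.
\end{proof}

\noindent
{\bf Step 3: discs attached along trees.}
For large $N$ and each $j$, perturb the paths $\sigma_{i/N}$ to unit-speed paths $\gamma_i:[0,H]\to X$, $i\in\Z/N\Z$, with uniform error tending to zero as $N\to\infty$, so that:
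\begin{itemize}
\item the $\gamma_i|_{[0,a]}$ are distinct straight segments in $\partial W$, arranged around $o_j$ in the cyclic order of their indices;
\item each $\gamma_i|_{[a,H]}$ is a smooth embedded arc which leaves $\partial W$ perpendicularly, does not return to it, and avoids $K$ and the open balls $B(o_k,a)$;
\item each $\gamma_i|_{[H-a,H]}$ is radial, and the \emph{feet} $p_i=\gamma_i(H)$ are distinct and lie in cyclic order on $J_j$;
\item all these paths, for all $j$, are disjoint apart from their common starting points.
\end{itemize}
This is possible by general position, since we are in dimension three. The small changes of length are compensated on the return trips. The feet become dense in $J_j$ as $N\to\infty$, and
\begin{equation}\label{eq: fellow}
d\big(\gamma_i(t),\gamma_{i+1}(t)\big)\leq\eta_N\,t\quad\text{for }0\leq t\leq2H,\qquad\text{with }\eta_N\to0.
\end{equation}
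The union $\Theta_j=\bigcup_i\gamma_i$ is an embedded tree.

For small $\delta>0$, define $\alpha$ by $\tan(\alpha/2)=\delta/H$. Take $N$ flat isosceles triangles $T_i$, with bases $S_i$ of length $2H$ and with height $\delta$. Their apex angle is $\pi-\alpha$. Glue them cyclically along their equal sides to get a disc $\Omega_j$. Call the common apex $v_j$ the \emph{hub}, and the altitudes from it the \emph{spokes}. Attach $S_i\cong[0,2H]$ to $X$ by the extended path $\gamma_i$. Thus all corners of $\Omega_j$ go to $o_j$, and the $i$-th spoke ends at $p_i$. Set
\[
Z=X\cup\Omega_1\cup\dots\cup\Omega_m.
\]

\begin{claim*}[$\spadesuit$]
If $\delta$ is small and $N$ is large, depending on $\delta$, then $Z$ is circle-free.
\end{claim*}

\begin{proof}[Proof of Claim $(\spadesuit)$]
We always take $N$ so large that the feet are $\delta$-dense in $J$ and $\eta_N<1-\cos\alpha$.

\smallskip
\emph{Geodesics in the discs.} An \emph{excursion} is a geodesic of $\Omega_j$ meeting $\partial\Omega_j$ exactly at its ends. One which misses the hub unfolds to a straight segment, so it subtends an angle $<\pi$ at the hub.

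Suppose that such an excursion sweeps over a whole triangle. Then each of its ends is at angular distance $<\alpha$ from an edge of that triangle, hence at distance at least $\delta/\sin(3\alpha/2)\geq H/3$ from the hub. As the excursion faces an obtuse angle, it is longer than $H/3$.

Any other excursion missing the hub joins $S_i$ to $S_{i+1}$ within $T_i\cup T_{i+1}$, for some $i$; call it a \emph{chord}. Unfold these two triangles. Let $A(s)\in S_i$ and $B(t)\in S_{i+1}$ be the points at distances $s$ and $t$ from the common corner, where the angle is $\alpha$. Put
\[
\mu(s,t)=|A(s)-B(t)|=\sqrt{(t-s)^2+2st(1-\cos\alpha)}.
\]
For $0<s\leq t$, \eqref{eq: fellow} gives
\[
d\big(\gamma_i(s),\gamma_{i+1}(t)\big)^2\leq(t-s+\eta_Ns)^2\leq(t-s)^2+2\eta_Nst<\mu(s,t)^2,
\]
and the case $s\geq t$ is symmetric. Therefore
\begin{equation}\label{eq: chord}
\text{every chord is longer than the distance in $X$ between its ends.}
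\end{equation}
Also, since $|H-s|\leq\sqrt{(H-s)^2+\delta^2}$,
\begin{equation}\label{eq: hub}
d(x,J_j)\leq d_{\Omega_j}(x,v_j)\qquad\text{for }x\in\partial\Omega_j.
\end{equation}

\smallskip
\emph{All isometric circles are short.} Every point of $Z$ lies within $\delta$ of $X$. Each $J_j$ has diameter $\leq4\delta$ in $Z$, so $d_Z\leq d_{X/J}+4m\delta$ on $X$.

Conversely, follow a shortest path in $Z$ between two points of $X$. Whenever it reaches a spoke of some $\Omega_j$, skip to its last point on a spoke of $\Omega_j$. There are at most $m$ skips. What remains consists of parts in $X$, chords, and at most $2m$ segments between a spoke and the boundary of its disc. By \eqref{eq: chord} and \eqref{eq: hub}, $d_{X/J}\leq d_Z+2m\delta$.

Hence $Z\to X/J$ as $\delta\to0$, uniformly in the admissible $N$. Choose $\ell>0$ smaller than $\ell_0$, $a/2$ and the lengths of the $J_j$. By \eqref{eq: X} and Lemma~\ref{lem: limit}, we can fix $\delta$ so that, for all large $N$, every isometric circle of $Z$ has length $\leq\ell$, and distinct hubs are more than $\ell$ apart.

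Let $c$ be such a circle. It does not lie in $X$, by \eqref{eq: X}, nor in the interior of a disc $\Omega_j$, by Lemma~\ref{lem: flow}. So it has an excursion, and each of its excursions is a chord or passes through a hub. The ball of radius $a$ about $o_j$ in $Z$ is a half-ball with flat sectors attached along radii, so it is cone-like. Hence $c$ stays at distance $\geq a/2$ from each $o_j$.

\smallskip
\emph{Case 1: $c$ has no chord.} Then $c$ consists of two segments from a hub $v$ to points $A,B\in X$, and a geodesic of $X$ from $B$ to $A$, which may be constant. As $c$ is short, $A$ and $B$ lie on final radial segments, and this geodesic lies in the tube. Say $r(A)\geq r(B)$.

Suppose that $r(A)>0$, and slide $A$ towards the core. The segment from the hub, of length $\sqrt{\delta^2+r(A)^2}$, has negative first variation. The geodesic in $X$ has non-positive first variation, since $r$ is convex along it. If that geodesic is constant, slide $A=B$ instead; both segments get shorter. Either way $c$ is not locally minimising at $A$.

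Thus $A$ and $B$ are feet and, by convexity of $r$, the circle consists of two distinct spokes and an arc of $J$. If there is a foot inside this arc, its spoke is a short-cut to $v$. If there is none, the two spokes are consecutive and make the angle $\pi-\alpha<\pi$ at $v$. Both are impossible.

\smallskip
\emph{Case 2: $c$ has a chord.} Suppose that this happens for infinitely many $N$. Along a subsequence, $j$ is fixed, $i/N\to\theta$, and the parameters of the two ends tend to $s,t\geq a/2$. By symmetry assume $s\leq t$. Put $F(s',t')=d(\sigma_\theta(s'),\sigma_\theta(t'))$, so that
\[
F(s,t)\leq t-s<\mu(s,t)\leq\ell_0.
\]

By \eqref{eq: chord} the chord is not minimising, so the complementary arc of $c$ is minimising and has no chord. This arc therefore lies in $X$ or passes through a hub. In the latter case, \eqref{eq: hub} shows that its length is at least the sum of the distances from its ends to $J$. Using \eqref{eq: radial} and $d_Z\leq d$, we see that in both cases its length tends to $F(s,t)$.

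Fix $b>0$ with $4b<\mu(s,t)-F(s,t)$. Mark the two points of the chord at distance $b$ from its ends. For small $b$ they lie in $T_i$ and $T_{i+1}$ respectively; let $x,y$ be their limits in the unfolded picture. The arc of $c$ joining the marked points through the ends of the chord is eventually shorter than half of $c$. So the distance between them in $Z$ tends to $2b+F(s,t)$.

The triangles are convex, so the marked points can also be joined through $A(s')$ and $B(t')$ for any $s',t'\in[0,2H]$. Consequently
\[
G(s',t')=|x-A(s')|+F(s',t')+|B(t')-y|
\]
attains its minimum at $(s,t)$. At that point the two Euclidean terms together have the same gradient as $\mu$. If $s<t$, then \eqref{eq: V} gives
\[
G(s+u,t-u)-G(s,t)\leq-\frac{(t-s)(1+\cos\alpha)}{\mu(s,t)}\,u+o(u).
\]
If $s=t$, then $F(s-u,s-u)=0$, so
\[
G(s-u,s-u)-G(s,s)=-2\sin(\alpha/2)\,u+o(u).
\]
Both contradict minimality.
\end{proof}

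\noindent
{\bf Step 4: bringing the trees to the boundary.}
Fix $\delta$ and $N$ as in $(\spadesuit)$. To make room for the discs inside $\M$, we dig a thin tapering channel beside each arc $\gamma_i|_{[a,H]}$.

Choose smooth coordinates $(y_0,y_1,y_2)$ near this arc in which the arc is $[0,1]\times\{(0,0)\}$, the foot is the origin, $W$ is $\{y_0\leq1\}$, and $\gamma_i|_{[0,a]}$ arrives along the negative $y_1$-axis of $\partial W$. For $\kappa>0$ put
\[
\varphi(y_0)=e^{\kappa y_0}-1,\qquad V=-\varphi\,\partial_0-\varphi'\,(y_1\partial_1+y_2\partial_2).
\]
On the arc we have $\nabla V=-\varphi'\,{\rm Id}+O(\varphi)$, with a constant independent of $\kappa$, while $\varphi'>\kappa\varphi$. So for large $\kappa$ the Lie derivative of the metric along $V$ is negative definite on a neighbourhood $\mathcal U$ of the arc. Remove the channel
\[
\{0<y_0\leq1,\quad0<y_1,y_2<\e\varphi(y_0)\},
\]
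which is a pyramid in the coordinates $(\varphi,y_1,y_2)$. Doing this for all the arcs leaves $X_\e\subset X$, with every $\Theta_j$ in its boundary. After shrinking the pinched tubes so that they miss the channels and the trees, $Z_\e=X_\e\cup\bigcup_j\Omega_j$ is a polyhedron.

We have $Z_\e\to Z$ as $\e\to0$. Indeed, $d_{Z_\e}\geq d_Z$. For the converse, take a fine finite net of $Z$ off the trees. Join its points by almost shortest paths which meet the arcs only on entering or leaving a disc, and there from the side $y_1<0$. These paths miss the channels for small $\e$. Every point of $Z_\e$ is joined to the net by a short path in $Z_\e$, if necessary after first moving away from the axis in the $(y_1,y_2)$-plane.

Suppose that $Z_\e$ contains isometric circles for arbitrarily small $\e$. By Lemma~\ref{lem: limit}, a sequence of them shrinks to a point. This point lies on one of the arcs, since elsewhere $Z_\e$ agrees locally with $Z$. Near it the discs are flat half-discs attached along their diameters, and no geodesic in a half-disc leaves the diameter and returns. So the circles lie in $X_\e\cap\mathcal U$.

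The field $V$ preserves the ratios $y_1/\varphi$ and $y_2/\varphi$, and it points into $W$ along $\partial W$. Its forward flow therefore locally preserves $X_\e$. This contradicts Lemma~\ref{lem: flow}. Hence $Z_\e$ is circle-free for small $\e$.

\medskip\noindent
{\bf Step 5: filling the cavity.}
The closure $Q$ of $\M\setminus X_\e$ is a ball with pyramids attached along their bases, so it is a PL ball. The $\Theta_j$ are disjoint trees in $\partial Q$. Thicken disjoint disc neighbourhoods of them into $Q$, and push the results off $\partial Q$ except along the trees. This gives disjoint balls $Q_j\subset Q$ with $Q_j\cap\partial Q=\Theta_j$.

Cutting the sphere $\partial Q_j$ along $\Theta_j$ yields a disc whose boundary runs out and back along $\gamma_1,\dots,\gamma_N$ in turn, exactly as $\partial\Omega_j$ does. So $Z_\e$ is PL homeomorphic, relative to $X_\e$, to $X_\e\cup\bigcup_j\partial Q_j\subset\M$.

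Add the $3$-cells $Q_j$. Each of them collapses onto $\Theta_j$, so a regular neighbourhood of $\partial Q\cup\bigcup_jQ_j$ in $Q$ is a collar of $\partial Q$. Pass to this neighbourhood and add the one remaining $3$-cell. By Lemma~\ref{lem: cone}, we obtain a circle-free polyhedral metric on a smooth triangulation of $\M$, unchanged near $K$. Lemma~\ref{lem: smooth} makes it smooth, and the proof is complete.
\end{proof}

The hypothesis on $K$ entered only through \eqref{eq: word}. Without it the family $\sigma_\theta$ need not close up, and \eqref{eq: fellow} would fail for the last pair of paths. Note also that only finitely many of the paths had to be embedded, and never the surface which they sweep out. This is why knotting and linking impose no condition.

\section{Remarks}

The metrics just constructed are not exceptional: for every $\CC^2$-nearby metric, the isometric circles form a link isotopic to $K$. Indeed, by Lemma~\ref{lem: limit} and the Blow-up Lemma below, each such circle is close to a simply traversed core. The cores are non-degenerate closed geodesics, as $f_\e''(0)>0$, so at most one circle is close to each. Conversely, for small $\e$ the shortest loop which is non-contractible within a given tube is an isometric circle, by the short-cut argument. Thus each count in Corollary~\ref{cor} is attained on an open set of metrics.

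Our theorem describes the curves on which the test of \cite{cmo,li} can be run. It makes no assertion about positive definiteness of the Gaussian kernel on a circle-free manifold.

Sormani~\cite{so} calls a closed geodesic of length $L$ a \emph{$1/k$-geodesic} if it minimises on all subarcs of length $L/k$, and Ho~\cite{ho} removed these from $\sph^2$ for any given $k$. Claim $(\spadesuit)$ uses $k=2$ when it infers that the complement of a non-minimising arc is minimising. The construction also gives no control of the conformal class. We leave open the following

\begin{q*}
Does the Main Theorem hold for the images of $1/k$-geodesics when $k\geq3$? For $k=2$, can the metric be found in a prescribed conformal class?
\end{q*}

\appendix
\section{Proofs of the lemmas in \S\ref{sec: tools}}

\begin{proof}[Proof of Lemma~\ref{lem: flow}]
Let $\Phi_u$ be the flow of $V$. Take a smooth partition of unity $\{\chi_k\}$ on the parameter circle, subordinate to intervals on which $c$ minimises. For small $u\geq0$, the curve $t\mapsto\Phi_{u\chi_k(t)}(c(t))$ is no shorter than $c$. Differentiating its length at $u=0$ gives
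\[
\int\Big(\chi_k'\,\langle V,c'\rangle+\tfrac12\chi_k\,(\mathcal L_Vg)(c',c')\Big)\,\dd t\geq0.
\]
Summing over $k$ proves the first assertion.

For (1), take $V=-r\partial_r$, so that $\mathcal L_Vg=-2|\dd z|^2-2rff'\dd\xi^2$. For (2), take $V=-\tau\partial_\tau$, so that $\mathcal L_Vg=-2\dd\tau^2-\tau\partial_\tau h_\tau<0$. A closed geodesic visits the vertex only finitely often, and the bound $\tau\partial_\tau h_\tau\leq Ch_\tau$ justifies differentiation under the integral near those times.
\end{proof}

\begin{lemma*}
Let polyhedral metrics $g_i$ on a fixed complex $P$ converge uniformly to a polyhedral metric $g$. Then isometric circles of the $g_i$ cannot shrink to a point $p$ at which $g$ is positive definite.
\end{lemma*}

\begin{proof}
Suppose that they do. Let $\ell_i\to0$ be their lengths, and pick points $p_i$ on them. Embed $P$ in a vector space by its barycentric coordinates $x_w$. Along a subsequence, $x_w(p_i)/\ell_i$ converges in $[0,\infty]$ for every vertex $w$. The vertices with infinite limit span a simplex $\Delta\ni p$, and there are $q_i\in\Delta$ with $|p_i-q_i|=O(\ell_i)$.

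On any bounded set, $\ell_i^{-1}(P-q_i)$ eventually coincides with the cone
\[
\bigcup_{\Delta'\supset\Delta}\Big\{y:\ \sum_wy_w=0,\quad y_w=0\text{ for }w\notin\Delta',\quad y_w\geq0\text{ for }w\notin\Delta\Big\},
\]
where $\Delta'$ ranges over simplices of $P$. The rescaled metrics converge there uniformly to $g(p)$, which has constant coefficients on each piece. By Lemma~\ref{lem: limit}, this Euclidean cone contains an isometric circle of length $1$. This contradicts Lemma~\ref{lem: flow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: cone}]
Realise the cone linearly, with its apex at $0$ and the vertices of $\Lambda$ at the standard basis vectors. Choose a function $\tau$ on it, smooth on each simplex away from $0$ and with positive radial derivative, such that $\tau=|x|$ near $0$ and $\tau=1$ on $\Lambda$. This identifies the punctured cone with $\Lambda\times\,]0,1]$. Near $0$, the Euclidean metric reads $\dd\tau^2+\tau^2h^0$.

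Let $h$ be the given metric on $\Lambda$, and choose $\nu>0$ with $\nu^2h^0\leq h$. Let $\chi(\tau)$ be smooth and non-decreasing, with $\chi=0$ near $0$ and $\chi=1$ on $[\frac12,1]$. For large $R$, give the cone the metric
\[
\big((1-\chi)\nu+\chi R\big)^2\dd\tau^2+\tau^2\big((1-\chi)\nu^2h^0+\chi h\big).
\]
It is smooth on each closed simplex, and it is cone-like in the radial arclength coordinate. So every isometric circle must meet $P$.

Let $u$ be the distance to $P$. Since $\Lambda$ is connected, the level sets of $u$ have diameters bounded independently of $R$. By the intermediate value theorem, every isometric circle has two antipodal points on the same level. Hence the lengths of the circles are bounded above.

On $\{0<u\leq R/2\}$ the metric is $\dd u^2+(1-u/R)^2h$. So as $R\to\infty$ the spaces converge to $P\cup(\Lambda\times[0,\infty[)$, with the product metric on the cylinder. The lengths of the circles are also bounded below, by the Blow-up Lemma and, inside the pinched tubes, by Lemma~\ref{lem: flow}.

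If circles existed for arbitrarily large $R$, the limit space would thus contain an isometric circle meeting $P$. The function $u$ is affine along geodesics of the open cylinder, so this circle cannot leave $P$. It would be an isometric circle of $P$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: smooth}]
Choose a smooth tensor $g^+\geq g$ with $g^+=g$ near $E$. Let $\chi$ be smooth and non-increasing, with $\chi=1$ on $]-\infty,1]$ and $\chi=0$ on $[2,\infty]$. On each $3$-simplex, with barycentric coordinates $x_w$, put
\[
\psi_\e=\prod_w\chi\Big(\frac{\log x_w}{\log\e}\Big),\qquad g_\e=\psi_\e\,g+(1-\psi_\e)\,g^+.
\]
As $\psi_\e$ vanishes near the $2$-skeleton, $g_\e$ is smooth. It equals $g$ near $E$, satisfies $g\leq g_\e\leq g^+$, and tends to $g$ pointwise off the $2$-skeleton.

Almost shortest paths for $g$ can be chosen polygonal and meeting the $2$-skeleton in finitely many points. So $d_{g_\e}\to d_g$ by dominated convergence, and the convergence is uniform by equicontinuity.

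Suppose that $g_{\e_i}$ has an isometric circle for some sequence $\e_i\to0$. By Lemma~\ref{lem: limit} the lengths $\ell_i$ tend to zero, and we may assume that the circles shrink to a point $p$. By Lemma~\ref{lem: flow}, $p$ is not a pinched core. Take $\Delta$ and $q_i$ as in the proof of the Blow-up Lemma, and write $x=q_i+\ell_iy$ with $y$ bounded. Since $|\log\e_i|\to\infty$, the following hold along a subsequence.
\begin{itemize}
\item For $w\in\Delta$, the factor of $\psi_{\e_i}$ indexed by $w$ tends uniformly to a constant $b_w$.
\item For $w\notin\Delta$, it tends to $b=\lim\chi(\log\ell_i/\log\e_i)$ wherever $y_w>0$, and it is at most $b+o(1)$ uniformly.
\end{itemize}
Put $\psi_*=b^{\,3-\dim\Delta}\prod_{w\in\Delta}b_w$. This constant is the same for all $3$-simplices containing $\Delta$. Hence $g_*=\psi_*g(p)+(1-\psi_*)g^+(p)$ agrees on common faces, and it defines a Euclidean cone.

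On bounded sets the rescaled metrics are uniformly bounded, are at least $(1-o(1))g_*$, and converge to $g_*$ off the $2$-skeleton. As before, the distances converge. Lemma~\ref{lem: limit} now yields an isometric circle in a Euclidean cone, contradicting Lemma~\ref{lem: flow}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: open}]
Opening the tubes, with or without collapsing the cores, changes the metric only on sets of diameter $O(\e)$. So both new spaces converge to the old one, and the lengths of their isometric circles tend to zero. For small $\e$, such a circle either lies inside an opened tube or has a neighbourhood of fixed size in which nothing has changed. The latter is impossible. By Lemma~\ref{lem: flow}, only the opened cores remain as candidates, and none remains once they are collapsed.

Conversely, an opened core has length $f_\e(0)\leq\e$, so shortest paths between its points stay in the tube. The projection of the tube onto the core does not increase length. Hence the core is an isometric circle.
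\end{proof}

\end{document}
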